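# Worst-Case Size of Linear Formulations for Mixed Pallet Design: Enumeration Is Nearly Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mixed pallet design problem of Yaman and Şen, a manufacturer offers $m$ out of $M$ candidate designs so as to minimize the holding and backlogging costs of its customers. Listing all $\binom{M}{m}$ catalogs gives an exact linear program. We show that in the worst case this size is nearly optimal among linear formulations whose constraints do not depend on the weights given to customers. For every $\varepsilon>0$ and $7\le m<M$, we give a multi-period instance with two products, prescribed candidate designs and polynomially bounded data. Under random weights, with high probability, certifying more than an $\varepsilon$ fraction of the optimal cost by branching on the design variables requires the number of inequalities times the number of leaves to exceed $\binom{M}{m}^{1-\varepsilon}/M^{O_\varepsilon(1)}$. We also show that for fixed $m$, with two products, one period and all designs of a $Q$-row pallet as candidates, exact formulations can require $Q^{m-o(1)}$ inequalities. Both results are unconditional.

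**Keywords** Mixed pallet design, extended formulations, valid inequalities, integrality gap, branch and bound

## 1. Introduction

A distributor of slow-moving brands often has customers who cannot use a full pallet of any one of them. Yaman and Şen (2008) met this situation at a beverage producer and studied how to choose a small catalog of standard mixed pallets. They proved that the problem is NP-hard and gave a mixed integer program whose LP bound is always zero. They then strengthened it with three families of rounding inequalities. Solution times improved, but the root gaps in their Table 7 stayed between 20% and 70%.

This raises the question of how much more can be gained from further inequalities or additional variables. One exact formulation is always available: evaluate each catalog for each customer, and take convex combinations of the catalogs. We show that in the worst case every substantially smaller formulation leaves a gap close to 100%, even when it is combined with branching on the design variables. As usual in the study of extended formulations, the constraints must not depend on the objective, which here is a weighted sum of the customers' costs.

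Work on related models, such as lot-type design (Gaul, Kurz and Rambau 2010) and prepack optimization (Fischetti, Monaci and Salvagnin 2016), develops integer programs and heuristics. We know of no earlier lower bound on the size of formulations for mixed pallet design.

Such bounds for other problems go back to Yannakakis (1991) and include those of Fiorini et al. (2015), Rothvoß (2017) and Göös, Jain and Watson (2018). Chan et al. (2016) and Kothari, Meka and Raghavendra (2017) treat approximate formulations of constraint satisfaction problems. Two recent preprints announce exponential bounds that also cover semidefinite programs (Kothari and Lin 2026; arXiv:2612.35578). A bound of the form $2^{\Omega(n)}$, transferred by a reduction, would not by itself give the exponent $1-\varepsilon$ that we seek.

Two earlier results are closest to ours. Brown-Cohen and Raghavendra (2020) show that linear programs that strongly refute random $k$-XOR, with $n$ variables and linearly many constraints, need size $\exp(n^{1-2/k-\varepsilon})$. This bound holds for random objectives, but it is subexponential. Kwan, Sauermann and Zhao (2022) construct polytopes with at most $V$ vertices and extension complexity $V^{1-o(1)}$. This nearly matches enumeration, but it concerns exact descriptions, and their bound on the dimension is superpolynomial in $\log V$. Our main bound nearly matches enumeration, holds for any constant approximation factor and for random objectives, and survives branching. It uses polynomially many customers even when there are exponentially many catalogs.

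Section 2 defines the problem and states the results. Section 3 proves a general lower bound for solutions that are pairwise nearly uncorrelated. Section 4 constructs customers for whom the catalogs have this property, and Section 5 treats the single-period case. Section 6 concludes.

## 2. Problem Definition and Main Results

We need the model of Yaman and Şen only for two products and one unit per row. A pallet has $Q$ rows, and a mixed design is specified by the number $q\in\{1,\dots,Q-1\}$ of rows of product 1. We are given a set $P$ of candidate designs, a set $C$ of customers and an integer $m\le |P|$. Full pallets of either product are always available.

Each customer has a known demand for each product in periods $1,\dots,\tau$. It starts with no stock and buys whole pallets. It pays linear holding and backlogging costs at the end of each period, and it may have no backlog at the end of period $\tau$.

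An additional design never increases a customer's cost, so we define a *catalog* as a set $A\subseteq P$ of exactly $m$ designs. Let $g_c(A)$ be the least cost of customer $c$ under $A$. Yaman and Şen note that customers may be given weights. For $w\in\mathbb R_+^C$, let

$$\mathrm{OPT}(w)=\min_A\sum_{c\in C}w_c\,g_c(A).$$

Weighting a customer amounts to scaling its cost coefficients, so every $w$ gives an instance of the original problem.

**Definition 1** *A* formulation of size $R$ *is a polyhedron $\Pi$, given by $R\ge1$ inequalities and any number of equations, together with affine functions $p_j$ $(j\in P)$ and $\hat g_c$ $(c\in C)$. For each catalog $A$ there must be a point $\xi_A\in\Pi$ at which $p$ is the incidence vector of $A$ and $\hat g_c=g_c(A)$ for all $c$. The formulation is* exact *if $\inf_\Pi\sum_c w_c\hat g_c=\mathrm{OPT}(w)$ for all $w\ge0$.*

A formulation may depend in any way on the designs, demands and unweighted costs, and it need not be efficiently computable. It may not depend on $w$. Some restriction of this kind is necessary, since otherwise the single inequality $\sum_cw_c\hat g_c\ge \mathrm{OPT}(w)$ would close the gap. The simplex with one vertex per catalog is an exact formulation of size $\binom{|P|}{m}$.

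The relaxation of Yaman and Şen, with all inequalities of their Propositions 3–6, is also a formulation. For integer data, it can be written with size polynomial in $|C|$, $|P|$, $\tau$, $Q$ and the largest demand. Only their Proposition 4 needs a comment. Its inequalities stop changing once the divisor $\alpha$ exceeds both $Q$ and the total demand. For fixed values of the other parameters, they have the form
$$f+\sum_{j\in P'}f_j+\sum_{j\in P\setminus P'}f_j'\ge0\qquad\text{for all }P'\subseteq P,$$
with affine functions $f,f_j,f'_j$. This family is equivalent to $f+\sum_j\min\{f_j,f'_j\}\ge0$, which takes $2|P|+1$ inequalities with additional variables.

A *branching tree* is a binary tree in which each internal node branches on $p_j=0$ or $p_j=1$ for some $j$. At each leaf we minimize $\sum_cw_c\hat g_c$ over $\Pi$ subject to the equations on the path to that leaf. The *bound* of the tree is the smallest of these values. The tree may be chosen with full knowledge of $w$. A tree with one leaf gives the root bound.

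**Theorem 1** *For every $\varepsilon\in(0,1)$ there is a constant $\kappa$ with the following property. For all integers $7\le m<M$, there is an instance with two products, $M$ candidate designs, $M-6$ periods, at most $M^\kappa$ customers and integer data at most $M^\kappa$, together with a probability distribution on weights, such that for every formulation, of any size $R$, the following holds with probability at least $1-2^{-M}$. We have $\mathrm{OPT}(w)>0$, and every branching tree with $\ell$ leaves and*

$$\ell R\le M^{-\kappa}\binom{M}{m}^{1-\varepsilon}\tag{1}$$

*has bound at most $\varepsilon\,\mathrm{OPT}(w)$.*

For example, let $m=\lfloor M/2\rfloor$ with $M$ large. Every formulation of size at most $2^{(1-2\varepsilon)M}$ has a root gap of at least $100(1-\varepsilon)$ percent for almost all of the random weights. A polynomial-size formulation, such as that of Yaman and Şen, still has this gap after branching into $2^{(1-2\varepsilon)M}$ leaves.

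Because of the factor $M^{-\kappa}$, Theorem 1 says nothing about small catalogs. The next result covers them for exact formulations. As in the experiments of Yaman and Şen, every possible design is a candidate.

**Theorem 2** *Fix $m\ge1$. For every sufficiently large $Q$ there is an instance with two products, one period, unit holding costs, at most $Q$ customers and $P=\{1,\dots,Q-1\}$, for which every exact formulation has size at least $Q^{m-o(1)}$.*

We use the bounded differences inequality (McDiarmid 1989). Suppose that a function $Z$ of $K$ independent random variables changes by at most $1/K$ when one variable changes. Then, for $s>0$,

$$\Pr(Z\ge \mathbb EZ+s)\le e^{-2Ks^2},\qquad \Pr(Z\le \mathbb EZ-s)\le e^{-2Ks^2}.\tag{2}$$

## 3. A Lower Bound for Nearly Uncorrelated Solutions

Let $\Omega$ be a finite probability space and $X$ a set of $V$ solutions. Each $x\in X$ has a function $z_x:\Omega\to\{0,1\}$, which one may read as indicating the customers that $x$ serves well.

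Let $0<\delta\le1/4$, let $K$ and $D$ be positive integers, and put $\Lambda=4K/\delta$. Assume that some $\gamma\ge0$ satisfies

$$\bigl|\mathbb E[(z_x-\delta)(z_{x'}-\delta)]\bigr|\le\gamma\quad(x\ne x'),\qquad \gamma\le\Lambda^{-4},\qquad \gamma^D\le 1/V.\tag{3}$$

Let $\Pi$ be a polyhedron given by $R$ inequalities and any number of equations. Suppose that there are points $\xi_x\in\Pi$ and affine functions $\zeta_\omega$ with $\zeta_\omega(\xi_x)=z_x(\omega)$ for all $x$ and $\omega$. Draw $\omega_1,\dots,\omega_K$ independently from $\Omega$, and define

$$\bar z(x)=\frac1K\sum_{i=1}^Kz_x(\omega_i),\qquad \mathrm{val}=\sup_{\xi\in\Pi}\frac1K\sum_{i=1}^K\zeta_{\omega_i}(\xi).$$

**Theorem 3** *If (3) holds and $V\ge(R+1)\Lambda^{10D}$, then $\Pr(\mathrm{val}>1-3\delta)>1/2$.*

We test an LP duality certificate against signed weights, as in the hyperplane separation bound (see Rothvoß 2017). The weights are a truncated likelihood ratio. This is the pseudo-calibration method of Barak et al. (2019), which Brown-Cohen and Raghavendra (2020) applied to extended formulations. The greedy step below is modeled on the decompositions of Göös et al. (2016). The point of our analysis is that it needs only pairwise correlations and loses only the factor $\Lambda^{10D}$.

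### 3.1 The Signed Weights

Let $\lambda=\frac{1-2\delta}{\delta(1-\delta)}$ and $\psi_x=\lambda(z_x-\delta)$. Then $1+\psi_x$ equals $(1-\delta)/\delta$ where $z_x=1$, and $\delta/(1-\delta)$ where $z_x=0$. Also,

$$1\le\lambda\le1/\delta,\qquad|\psi_x|\le1/\delta,\qquad\delta\le1+\psi_x\le1/\delta.$$

In this section $S$ and $U$ denote subsets of $\{1,\dots,K\}$. Define

$$\psi_x^S=\prod_{i\in S}\psi_x(\omega_i),\qquad \Phi_x=\sum_{|S|\le D}\psi_x^S,$$

where the empty product is 1. Note that $|\Phi_x|\le(1+K/\delta)^D\le\Lambda^D$.

For a fixed probability vector $\nu$ on $X$ and a nonempty $S$, independence and (3) give

$$\mathbb E\Bigl(\sum_x\nu(x)\psi_x^S\Bigr)^2=\sum_{x,x'}\nu(x)\nu(x')\bigl(\mathbb E\,\psi_x\psi_{x'}\bigr)^{|S|}\le\delta^{-2|S|}\Bigl(\max_x\nu(x)+\gamma^{|S|}\Bigr).\tag{4}$$

Write $s^-=\max\{-s,0\}$. The bound in the next proposition has no factor depending on how many terms are summed.

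**Proposition 1** *For every fixed function $u:X\to[0,1]$,*
$$\mathbb E\Bigl(\sum_{x\in X}u(x)\Phi_x\Bigr)^-\le\Lambda^{9D}.$$

**Proof.** We show that every nonempty $Y\subseteq X$ satisfies

$$\Pr\Bigl(\sum_{x\in Y}\Phi_x<0\Bigr)\le\frac{\Lambda^{8D}}{|Y|}.\tag{5}$$

Since $|\sum_{x\in Y}\Phi_x|\le|Y|\Lambda^D$, this proves the proposition for indicator functions. The general case follows because $u$ is a convex combination of indicator functions and $s\mapsto s^-$ is convex.

Put $\rho=\delta^{-2D}/|Y|$. We may assume $\rho\le1$, since otherwise (5) is trivial. Define

$$f_S=\frac1{|Y|}\sum_{x\in Y}\psi_x^S,\qquad L_U(x)=\prod_{i\in U}\bigl(1+\psi_x(\omega_i)\bigr),$$

and let $\nu_U$ be the probability vector on $Y$ proportional to $L_U$. If $|U|<D$, then $\delta^D\le L_U\le\delta^{-D}$, so $\max_x\nu_U(x)\le\rho$.

Call $S$ *heavy for $U$* if $S\cap U=\emptyset$, $1\le|S|\le D$ and

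$$\Bigl|\sum_{x\in Y}\nu_U(x)\psi_x^S\Bigr|>(4K)^{-|S|}.$$

Suppose $|U|<D$ and condition on $(\omega_i)_{i\in U}$. This fixes $\nu_U$. By (4) and Markov's inequality, a given $S$ is heavy for $U$ with conditional probability at most $\Lambda^{2|S|}(\rho+\gamma^{|S|})$.

We now define two exceptional events. Call a sequence $S_1,\dots,S_h$ of disjoint nonempty sets of size at most $D$ a *chain* if the unions $U_j=S_1\cup\dots\cup S_j$, with $U_0=\emptyset$, satisfy $|U_{h-1}|<D\le|U_h|$. Then $h\le D$ and $|U_h|<2D$. Let $\mathcal E_1$ be the event that, in some chain, every $S_j$ is heavy for $U_{j-1}$.

For a fixed chain, successive conditioning bounds the probability by

$$\Lambda^{4D}\prod_{j=1}^h\bigl(\rho+\gamma^{|S_j|}\bigr)\le\Lambda^{4D}2^D\rho.$$

Indeed, each term of the expanded product either contains a factor $\rho$ or equals $\gamma^{|U_h|}\le1/V\le\rho$. A chain is determined by listing its elements and marking the last element of each set. Hence there are at most $\sum_{s<2D}(2K)^s\le(2K)^{2D}$ chains, and

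$$\Pr(\mathcal E_1)\le(2K)^{2D}\Lambda^{4D}2^D\rho\le\frac{\Lambda^{6D}}{|Y|}.$$

Let $\mathcal E_2$ be the event that $|f_S|>\Lambda^{-2D}$ for some $S$ with $D<|S|<2D$. There are at most $(2K)^{2D}$ such sets. For each of them, (3) and (4) give $\mathbb Ef_S^2\le2\delta^{-4D}/|Y|$. Therefore

$$\Pr(\mathcal E_2)\le(2K)^{2D}\Lambda^{4D}\,\frac{2\delta^{-4D}}{|Y|}\le\frac{\Lambda^{8D}}{2|Y|}.$$

The two probabilities add up to at most $\Lambda^{8D}/|Y|$.

Suppose that neither event occurs. Start from $U=\emptyset$ and add a heavy set to $U$ as long as one exists. Since $\mathcal E_1$ does not occur, we stop at a set $U$ with $|U|<D$ for which no set is heavy. As $\sum_{s\ge1}\binom Ks(4K)^{-s}\le e^{1/4}-1<1/2$, we obtain

$$\frac1{|Y|}\sum_{x\in Y}L_U(x)\sum_{\substack{S\cap U=\emptyset\\|S|\le D}}\psi_x^S\ \ge\ \frac1{2|Y|}\sum_{x\in Y}L_U(x)\ \ge\ \frac{\delta^D}2.$$

Expanding $L_U$ shows that the left side is the sum of $f_S$ over all $S$ with $|S\setminus U|\le D$. These sets include every set of size at most $D$, and all the others satisfy $D<|S|<2D$. Since $\mathcal E_2$ does not occur,

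$$\frac1{|Y|}\sum_{x\in Y}\Phi_x\ge\frac{\delta^D}2-(2K)^{2D}\Lambda^{-2D}=\frac{\delta^D}2-\Bigl(\frac\delta2\Bigr)^{2D}>0.$$

This proves (5). $\square$

### 3.2 Proof of Theorem 3

Now let $f_S=V^{-1}\sum_{x\in X}\psi_x^S$ and $\eta=\sum_{1\le|S|\le D+1}|f_S|$. Using (4), $V\ge\Lambda^{10D}$ and $\gamma\le\Lambda^{-4}$, we get

$$\mathbb E\eta\le\sum_{s=1}^{D+1}\Bigl(\frac\Lambda4\Bigr)^s\bigl(V^{-1/2}+\gamma^{s/2}\bigr)\le\Lambda^{1-4D}+\frac1{2\Lambda}\le\frac1\Lambda.$$

Checking the two values of $z_x$ gives the identities

$$(z_x-1+\delta)(1+\psi_x)=\psi_x/\lambda,\qquad z_x-1+\delta=\psi_x/\lambda-(1-2\delta).$$

For each $i$ we can write

$$\Phi_x=\bigl(1+\psi_x(\omega_i)\bigr)\sum_{i\notin S,\ |S|<D}\psi_x^S+\sum_{i\notin S,\ |S|=D}\psi_x^S,$$

where the sums run over $S$. Hence

$$\bigl(z_x(\omega_i)-1+\delta\bigr)\Phi_x=\frac1\lambda\sum_{i\notin S,\ |S|\le D}\psi_x^{S\cup\{i\}}-(1-2\delta)\sum_{i\notin S,\ |S|=D}\psi_x^S.$$

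The index sets on the right are distinct and have sizes between 1 and $D+1$. Their coefficients have absolute value at most 1. Averaging over $x$ and $i$ gives $|V^{-1}\sum_x(\bar z(x)-1+\delta)\Phi_x|\le\eta$. Also $|V^{-1}\sum_x\Phi_x-1|\le\eta$. It follows that

$$\frac1V\sum_x\bigl(1-3\delta-\bar z(x)\bigr)\Phi_x\le-2\delta+2\eta.\tag{6}$$

Let $u_0\equiv1$. For $1\le j\le R$, let $u_j(x)$ be the slack of the $j$th inequality of $\Pi$ at $\xi_x$, scaled so that $\max_xu_j(x)=1$ unless $u_j\equiv0$. These functions do not depend on the sample. By Proposition 1,

$$\theta=\frac1V\sum_{j=0}^R\Bigl(\sum_xu_j(x)\Phi_x\Bigr)^-\qquad\text{satisfies}\qquad\mathbb E\theta\le\frac{(R+1)\Lambda^{9D}}V\le\frac1\Lambda.$$

Suppose that $\mathrm{val}\le1-3\delta$. By LP duality there are multipliers $v_j\ge0$ such that

$$1-3\delta-\bar z(x)=\sum_{j=0}^Rv_ju_j(x)\qquad\text{for all }x\in X.$$

We may take $v_j=0$ when $u_j\equiv0$. The left side is at most 1, so every $v_j$ is at most 1. Thus the left side of (6) is at least $-\theta$, which gives $2\eta+\theta\ge2\delta$. By Markov's inequality, this has probability at most $3/(2\delta\Lambda)=3/(8K)<1/2$. $\square$

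## 4. Instances with a Large Gap

In this section we prove Theorem 1. Put

$$n=M-6,\qquad k=m-6,\qquad r=\lceil10/\varepsilon\rceil,\qquad\delta=1/r,$$

so that $1\le k\le n-1$. We use $n$ main designs and six auxiliary designs. Each customer will avoid an extra pallet exactly when the offered main designs satisfy a linear congruence of our choice. The same six auxiliary designs serve all congruences, so the reduction loses only a polynomial factor in the number of catalogs.

### 4.1 Designs and Demands

Let

$$B=2n^2r,\quad F=B+n+r,\quad H=F+1,\quad G=HF+1,\quad W=nHr+1,\quad Q=WG^4.$$

For $v\in\mathbb Z_+^4$, write $\langle v\rangle=v_1+v_2G+v_3G^2+v_4G^3$. Each design has a *tag* and a *remainder*, given in Table 1. It contains $W\langle\text{tag}\rangle+\text{remainder}$ rows of product 1. These $M$ numbers are distinct and lie strictly between 0 and $Q$. We give the full pallet of product 2 tag zero and remainder zero.

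| design | tag | remainder |
|---|---|---|
| main design $j$, $1\le j\le n$ | $(0,0,j,F)$ | $0$ |
| $\alpha$ | $(1,0,0,0)$ | $1$ |
| $\alpha'$ | $(1,0,0,1)$ | $0$ |
| $\beta$ | $(0,1,0,0)$ | $0$ |
| $\beta'$ | $(0,1,0,1)$ | $0$ |
| $\sigma$ | $(0,0,1,1)$ | $0$ |
| $\mu$ | $(0,0,0,0)$ | $r$ |

Table 1: The candidate designs

A customer is specified by $a\in\{0,\dots,r-1\}^n$ and $b\in\{0,\dots,r-1\}$. For $t=1,\dots,n$, put

$$s_t=B+a_t,\qquad e_t=(s_t,\ F-t-s_t,\ t,\ F),$$

and let $E=kB+nr+b$. All entries of $e_t$ lie in $[1,F]$, and $E<W$. The demands are as follows.

- The demand for product 1 in period $t$ is $W\langle e_t\rangle$, increased by $E$ if $t=n$. It is less than $Q$.
- The total demand for the two products in period $t$ is $HQ$, decreased by $W-1$ if $t=1$ and increased by $W-1$ if $t=n$. This determines a positive demand for product 2.

For both products, the unit holding cost is 1 and the unit backlogging cost is $Q$.

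For a $k$-subset $J$ of $\{1,\dots,n\}$, let $A_J$ consist of the six auxiliary designs and the main designs in $J$. We call these catalogs *regular*. Put $g_0=(n-1)(W-1)$, and note that $g_0\le\delta Q$.

**Proposition 2** *The cost of customer $(a,b)$ under $A_J$ is $g_0$ if $\sum_{j\in J}a_j\equiv b\pmod r$, and $g_0+Q$ otherwise. Under every catalog that is not regular, it is at least $g_0+Q$.*

**Proof.** At the end of a period $t<n$, the sum of the two net inventories is congruent to $W-1$ modulo $Q$. If there is no backlog, the period therefore costs either $W-1$ or at least $W-1+Q$. If exactly one unit is backlogged, the sum is at least $-1$ and hence at least $W-1$, so the period costs at least $W-1+Q$. A larger backlog costs at least $2Q$. Period $n$ has no backlog, and its cost is a multiple of $Q$.

So every purchase plan costs either $g_0$ or at least $g_0+Q$. Call a plan *tight* if it costs $g_0$. A plan is tight exactly when it buys $H$ pallets in every period and its net inventory of product 1 lies in $[0,W-1]$ for $t<n$ and is zero for $t=n$.

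A tight plan buys at most $W\langle e_t\rangle+W-1<Q$ units of product 1 in period $t$, so it uses no full pallet of product 1. Consider any plan that buys $H$ pallets per period and no such full pallet. Its remainders add up to at most $nHr<W$. Each coordinate of the sum of its tags in one period is at most $HF<G$. Thus there are no carries, and the plan is tight exactly when

(i) the tags bought in each period $t$ add up to $e_t$, and

(ii) the remainders bought over the whole horizon add up to $E$.

Let $y$ denote the numbers of pallets bought in period $t$. Condition (i) reads

$$y_\alpha+y_{\alpha'}=s_t,\qquad y_\beta+y_{\beta'}=F-t-s_t,\qquad y_\sigma+\sum_{j=1}^njy_j=t,$$

$$y_{\alpha'}+y_{\beta'}+y_\sigma+F\sum_{j=1}^ny_j=F.$$

The last equation gives $\sum_jy_j\in\{0,1\}$. If this sum is 1, then $y_{\alpha'}=y_{\beta'}=y_\sigma=0$. If it is 0, then $y_{\alpha'}$, $y_{\beta'}$ and $y_\sigma$ must attain the upper bounds given by the first three equations. Hence there are exactly two solutions.

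- *Take:* one pallet of main design $t$, $s_t$ pallets of $\alpha$ and $F-t-s_t$ pallets of $\beta$. Their remainders add up to $s_t$, and $t$ of the $H$ pallets remain to be chosen.
- *Skip:* $s_t$ pallets of $\alpha'$, $F-t-s_t$ pallets of $\beta'$ and $t$ pallets of $\sigma$. Their remainders are zero, and one pallet remains to be chosen.

The remaining pallets are of design $\mu$ or are full pallets of product 2. Let $J'$ be the set of periods in which the customer takes, and let $u$ be the total number of pallets of design $\mu$. Then $u\le n^2$, and there is room for any $u\le n$. Condition (ii) becomes

$$|J'|B+\Bigl(\sum_{j\in J'}a_j+ru\Bigr)=kB+(nr+b).$$

Both expressions in parentheses lie in $[0,B)$. So (ii) is equivalent to

$$|J'|=k,\qquad\sum_{j\in J'}a_j+ru=nr+b.\tag{7}$$

Suppose that a tight plan exists. Since $1\le k\le n-1$, it both takes and skips. Since $\sum_{j\in J'}a_j<nr$, it has $u\ge1$. It therefore uses all six auxiliary designs and the $k$ main designs in $J'$. The catalog must be $A_{J'}$, and (7) gives the congruence.

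Conversely, suppose that the congruence holds for $J$. Then $u=(nr+b-\sum_{j\in J}a_j)/r$ is an integer in $[1,n]$, so $A_J$ admits a tight plan.

Finally, under any regular catalog the customer can skip in periods $1,\dots,n-1$, completing each order with a full pallet of product 2. In period $n$ it can buy one full pallet of product 1 and $H$ of product 2. This plan is feasible and costs $g_0+Q$. $\square$

### 4.2 Choice of Customers and Weights

Let

$$V_0=\binom nk,\qquad K=6Mr^2,\qquad\Lambda=4Kr,\qquad\gamma=\Lambda^{-r},\qquad D=\Bigl\lceil\frac{\ln V_0}{r\ln\Lambda}\Bigr\rceil.$$

Then $D\ge1$, $\gamma\le\Lambda^{-4}$, $\gamma^D\le1/V_0$, and

$$\Lambda^{10D}\le\Lambda^{10}V_0^{10/r}\le\Lambda^{10}V_0^{\varepsilon}.\tag{8}$$

We take the vectors $a$ from a small-bias space (see Naor and Naor 1993), for which the standard existence argument suffices. Draw $n\gamma^{-2}$ independent uniform vectors from $\{0,\dots,r-1\}^n$. For each nonzero $v\in\{-1,0,1\}^n$, the value $a\cdot v$ is uniform modulo $r$. By (2), the fraction of drawn vectors with $a\cdot v\equiv0$ differs from $\delta$ by more than $\gamma$ with probability at most $2e^{-2n}$. Since $2\cdot3^ne^{-2n}<1$, there is a list for which all these fractions are within $\gamma$ of $\delta$.

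Fix such a list. Let $C$ contain one customer $(a,b)$ for each entry $a$ of the list and each $b\in\{0,\dots,r-1\}$. Then $|C|=rn\Lambda^{2r}$. Choose $\kappa$, depending only on $\varepsilon$, so that all data are at most $M^\kappa$ and

$$4|C|\Lambda^{10}\le M^{\kappa-6}.\tag{9}$$

Let $\Omega=C$ with the uniform distribution, and let $z_J(a,b)$ be the indicator of $\sum_{j\in J}a_j\equiv b\pmod r$. We have $\mathbb Ez_J=\delta$. For $J\ne J'$,

$$\mathbb E\,z_Jz_{J'}=\delta\,\Pr\Bigl(\sum_{j\in J}a_j\equiv\sum_{j\in J'}a_j\Bigr),$$

which is within $\delta\gamma$ of $\delta^2$. Hence (3) holds for every nonempty family of regular catalogs.

To define the weights, draw $K$ customers independently and uniformly, and let $w_c$ be the number of times that $c$ is drawn.

**Proof of Theorem 1.** Fix a formulation $\Pi$ of size $R$, and put $\zeta_c=1-(\hat g_c-g_0)/Q$. By Proposition 2, $\zeta_c(\xi_{A_J})=z_J(c)$.

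There are $3^M$ partial assignments $\varphi$ of zeros and ones to the variables $p_j$. Call $\varphi$ *large* if at least $(R+2|C|+1)\Lambda^{10D}$ regular catalogs agree with it. For a large $\varphi$, add to $\Pi$ the equations of $\varphi$ and the $2|C|$ inequalities $0\le\zeta_c\le1$. The resulting polyhedron contains the points of all regular catalogs that agree with $\varphi$. Let $\mathrm{val}_\varphi$ be the supremum of $K^{-1}\sum_cw_c\zeta_c$ over it. Theorem 3, applied to these catalogs, gives

$$\Pr(\mathrm{val}_\varphi>1-3\delta)>1/2.$$

Changing one draw changes $\mathrm{val}_\varphi$ by at most $1/K$. By (2), a deviation of $\delta/2$ from the mean in a given direction has probability at most $e^{-K\delta^2/2}=e^{-3M}$. The upper tail bound forces $\mathbb E\,\mathrm{val}_\varphi\ge1-7\delta/2$. The lower tail bound then gives

$$\Pr(\mathrm{val}_\varphi\le1-4\delta)\le e^{-3M}.$$

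Also by (2), each $J$ satisfies $\Pr\bigl(\sum_cw_cz_J(c)\ge2\delta K\bigr)\le e^{-12M}$. Hence, except with probability

$$3^Me^{-3M}+2^Me^{-12M}\le2^{-M},$$

we have $\mathrm{val}_\varphi>1-4\delta$ for all large $\varphi$, and $\sum_cw_cz_J(c)<2\delta K$ for all $J$. Assume that this is the case. Proposition 2 then gives

$$\mathrm{OPT}(w)\ge(1-2\delta)KQ>0.$$

Consider any branching tree satisfying (1). Each regular catalog agrees with one leaf, so some leaf agrees with at least $V_0/\ell$ of them. Using $\binom Mm\le M^6V_0$, (1), (8) and (9), we obtain

$$\frac{V_0}\ell\ge RM^{\kappa-6}V_0^\varepsilon\ge4R|C|\Lambda^{10D}\ge(R+2|C|+1)\Lambda^{10D}.$$

The partial assignment of this leaf is therefore large. Its LP value is at most $Kg_0+4\delta KQ\le5\delta KQ$, since dropping the added inequalities can only lower that value. Finally, $5\delta/(1-2\delta)\le10\delta\le\varepsilon$. $\square$

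## 5. One Period with All Designs Available

Here we use heavily weighted customers to confine the catalog to a product of intervals. We then apply Theorem 3 to random groups of the other customers.

**Proof of Theorem 2.** Redefine

$$H=\bigl\lceil e^{\sqrt{\ln Q}}\bigr\rceil,\qquad G=mH+1,\qquad L=\lfloor Q/G^{m+1}\rfloor,\qquad W=GL.$$

For $x\in X=\{0,\dots,L-1\}^m$, let

$$A_x=\{WG^{j-1}+x_j:\ 1\le j\le m\}.$$

These are exactly the catalogs that meet each of the $m$ disjoint intervals $[WG^{j-1},\,WG^{j-1}+L-1]$. Their number is $V=L^m=Q^{m-o(1)}$.

There are two kinds of customers. For $j=1,\dots,m$, customer $j$ demands $WG^{j-1}$ units of product 1 and $Q-WG^{j-1}-(L-1)$ units of product 2. Both demands are positive. Its cost is $L-1$ if the catalog meets the $j$th interval, and $L-1+Q$ otherwise.

For $a\in\{1,\dots,H\}^m$ and $b\in\{0,\dots,W-1\}$, let $h=\sum_ja_j$. Customer $(a,b)$ demands

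$$d=W\sum_{j=1}^ma_jG^{j-1}+b<Q$$

units of product 1 and $hQ-d$ units of product 2. The total number of customers is $m+H^mW\le G^mW\le Q$.

The cost of customer $(a,b)$ is a multiple of $Q$, and $h+1$ full pallets cover its demand. So its cost is 0 or $Q$. It is 0 exactly when some $h$ pallets contain exactly $d$ units of product 1, and none of these can be a full pallet of product 1. Under $A_x$, let $y_j$ be the number of pallets of the $j$th design among them. Then $y_j\le h<G$ and $y\cdot x<W$, so comparing digits gives $y=a$ and $a\cdot x=b$. Conversely, if $a\cdot x=b$, the order $y=a$ has cost 0. Therefore

$$1-g_{(a,b)}(A_x)/Q=\mathbf 1[a\cdot x=b].\tag{10}$$

Let $\Pi$ be an exact formulation of size $R$. Obtain $\Pi'$ by adding the equations $\hat g_j=L-1$ for the customers of the first kind. Then $\Pi'$ contains every $\xi_{A_x}$. For all nonnegative weights on the customers of the second kind,

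$$\inf_{\Pi'}\sum_{a,b}w_{(a,b)}\hat g_{(a,b)}=\min_{x\in X}\sum_{a,b}w_{(a,b)}g_{(a,b)}(A_x).\tag{11}$$

To see this, give the customers of the first kind a common weight so large that every optimal catalog is some $A_x$. Their contribution is constant on $\Pi'$, so exactness gives "$\ge$" in (11). The points $\xi_{A_x}$ give "$\le$".

Put $\delta=1/5$. Let $\Omega$ consist of pairs $(a,Z)$. Here $a$ is uniform in $\{1,\dots,H\}^m$, and $Z$ is an independent random set containing each element of $\{0,\dots,W-1\}$ independently with probability $\delta$. Define

$$z_x(a,Z)=\mathbf 1[a\cdot x\in Z],\qquad\zeta_{(a,Z)}=\sum_{b\in Z}\bigl(1-\hat g_{(a,b)}/Q\bigr).$$

By (10), $\zeta_{(a,Z)}(\xi_{A_x})=z_x(a,Z)$. For $x\ne x'$,

$$\mathbb E[(z_x-\delta)(z_{x'}-\delta)]=\delta(1-\delta)\Pr(a\cdot x=a\cdot x')\in[0,1/H].$$

Take $\gamma=1/H$, $K=\lceil13m\ln(2Q)\rceil$ and $D=\lceil m\sqrt{\ln Q}\rceil$. Then $\Lambda=O(\ln Q)$, condition (3) holds for large $Q$, and $\Lambda^{10D}=Q^{o(1)}$.

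By (11), the value $\mathrm{val}$ over $\Pi'$ equals $\max_x\bar z(x)$ for every sample. Since $1-3\delta=2\delta$, inequality (2) gives

$$\Pr(\mathrm{val}>1-3\delta)\le Q^me^{-2K/25}<1/2.$$

The size hypothesis of Theorem 3 must therefore fail. Thus $R+1>V\Lambda^{-10D}=Q^{m-o(1)}$. $\square$

## 6. Conclusion

We have shown that, in the worst case, the number of catalogs essentially determines the size of a strong weight-independent linear formulation for mixed pallet design. With two products, prescribed candidates and many periods, it takes nearly that many inequalities to certify even a small constant fraction of the optimal cost. Branching on the design variables can only trade inequalities for leaves. With one period and all designs available, exact formulations need the full exponent $m$ for every fixed $m$.

These bounds are asymptotic. They do not explain the gaps on the six-row instances of Yaman and Şen, which have few catalogs. They apply to dynamically generated cuts only when the cuts come from a weight-independent family with a small extended description. They also do not cover branching on order quantities.

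Two questions remain open. One is whether Theorem 1 extends to branching on all integer variables. The other is whether a gap close to 100% persists at size $Q^{(1-\varepsilon)m}$ in the single-period setting of Theorem 2.
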